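# Positive Definite Covariance Estimation With Nonconvex Penalties From Sketches of Optimal Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wen, Yang, Liu and Qiu proposed positive-definite covariance estimators with generalized nonconvex penalties. They proved that their algorithm converges to a stationary point of a relaxed problem, and that with full samples some local minimizer has error $O_P(\sqrt{s\log d/n})$, where $s$ counts the nonzero correlations. This paper strengthens both conclusions in the general setting where each $d$-dimensional sample is seen through the same $m$ linear measurements. Under a mild limit on row sparsity, once $m$ is of order $\sqrt{s\log d}$, a thresholding iteration reaches the error $O_P((d/m)\sqrt{s\log d/n})$ in $O(\log n)$ steps for every concave penalty. A lower bound over all sketches shows that both the rate and the sketch size are optimal. Under an eigenvalue margin, and for the standard penalties, the iteration converges linearly to a strict local minimizer of the unrelaxed problem. For slightly larger $m$, every global minimizer has the same accuracy, and for SCAD the limit is the unique global minimizer.

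*Index Terms*—Covariance estimation, covariance sketching, global optimality, minimax rate, nonconvex penalty.

## I. INTRODUCTION

A large sparse covariance matrix can be estimated at the optimal rate by thresholding the sample covariance [2]–[4]. The result may be indefinite, which led to penalized estimators with an eigenvalue constraint [5], [6]. Wen, Yang, Liu and Qiu [1] extended these estimators to generalized nonconvex penalties. They considered both full samples and samples compressed by a fixed $m\times d$ matrix.

The theory in [1] has two parts. The convergence theorem (Theorem 1, with general form Theorem 4) says that an alternating direction method converges to a stationary point of a quadratic-penalty relaxation. It gives no rate and does not identify the limit. The accuracy theorem (Theorem 2) says that some local minimizer has Frobenius error $O_P(\sqrt{s\log d/n})$. It requires full samples, and it does not say how to find that minimizer.

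For full samples, more is known. Global minimizers under concave penalties are studied in [7], and all stationary points under weakly convex penalties in [8]. Oracle rates for covariance estimation are obtained in [9], and a recent existence theorem for accurate local minimizers is given in [10]. Methods with a growing penalty parameter are analyzed in [11], [12], with stationarity as the conclusion. The accuracy results rest on restricted curvature of the loss. As shown in Section II, this curvature vanishes for every sketch with $m<\min(s/2,d)-1$.

For a fixed sketch, the closest result is due to Dasarathy, Shah, Bhaskar and Nowak [13]. They recover a matrix with $k$ nonzeros per row from a noiseless sketch of size $m=O(\sqrt{kd}\,\log d)$ by $\ell_1$ minimization. Quadratic sampling [14] uses more than $s$ projections of each sample. When a new projection is drawn for every sample, the effective sample size for unstructured covariances is known to be $nm^2/d^2$ [15].

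This paper proves three results.

1. The accuracy theorem of [1] extends from $m=d$ down to $m\asymp\sqrt{s\log d}$, with $n$ replaced by $nm^2/d^2$. It holds for every concave penalty, without a signal-strength condition, and the rate is reached by an explicit iteration. For $s=kd$, the sketch is smaller than that of [13] by a factor $\sqrt{\log d}$.
2. For $s\asymp kd$, no sketch and no estimator has a better Frobenius rate, and the rate cannot be attained when $m=o(\sqrt{s\log d})$.
3. Stationarity for a relaxation is replaced by linear convergence to a strict local minimizer of the problem itself. With a slightly larger sketch, the limit for SCAD is the unique global minimizer.

The third result uses a different iteration from [1]. It needs an eigenvalue margin, as in Theorem 3 of [1], and it holds with high probability rather than for all data. For $m=d$ our error bounds are of the known kind. The new content is that they survive compression, and the determination of how far.

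Several ideas are borrowed. The sketch is of Count-Min type [16] and resembles the sparse matrices in [13]. Obtaining $b^2$ tests from $b$ hash functions is a device from near-neighbor search [17]. Cumulative coherence and decreasing thresholds come from [18], [19]. The global argument adapts the null-space argument for expanders [20], and the tail bounds use the deletion method [21]. The lower bound combines the entropy bound of [22] with a capacity argument as in [23].

Section II gives the background. Section III presents the algorithm and its convergence, and Section IV the statistical bounds. Section V treats unknown variances, and Section VI concludes. Proofs are in the appendices.

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral and entrywise maximum norms. The letters $e=(i,j)$ and $f=(u,v)$ denote ordered off-diagonal positions, and supports refer to these positions only. All $d\times d$ matrix variables are symmetric. Constants denoted by $C$ may change from line to line.

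## II. BACKGROUND

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be independent copies of a zero-mean vector $\mathbf x$. Its correlation matrix $\Theta^0$ has smallest eigenvalue $\xi$ and support $\mathcal S$. Put $s=|\mathcal S|$, and let $k\ge1$ bound the number of off-diagonal nonzeros in a row.

### A. Generalized Penalties

A penalty is an even function $g$ with $g(0)=0$ that is nondecreasing and concave on $[0,\infty)$. A jump at zero is allowed. Its threshold is

$$\lambda=\inf_{z>0}\Big\{\frac z2+\frac{g(z)}z\Big\},\tag{1}$$

which we assume positive. For the soft, SCAD, $\ell_0$ (hard) and $\ell_q$ penalties of [1], this is the usual parameter $\lambda$. We call $g$ *regular* if one of the following holds.

(R1) $g(z)+0.4z^2$ is convex. This includes the lasso, and SCAD with $a\ge9/4$.

(R2) $g(z)=a_0|z|^q$ for $z\ne0$, with $0\le q<1$.

### B. Positive Definite Estimator

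Let $\Omega=\{\Theta:\operatorname{diag}(\Theta)=\mathbf I,\ \Theta\succeq\varepsilon\mathbf I\}$, where $0<\varepsilon\le\xi$. Given the sample correlation matrix $\mathbf S$, the estimator of [1] solves

$$\min_{\Theta\in\Omega}\ \tfrac12\|\Theta-\mathbf S\|_F^2+\sum_e g(\Theta_e).\tag{2}$$

With a sketching matrix $\mathbf A\in\mathbb R^{m\times d}$, one observes $\mathbf y_l=\mathbf A\mathbf x_l$ and forms $\mathbf Y=n^{-1}\sum_l\mathbf y_l\mathbf y_l^T$. Until Section V, the sketched variables have unit variances. The correlation form of the sketched estimator of [1] is

$$\min_{\Theta\in\Omega}\ F(\Theta):=\tfrac12\|\mathbf Y-\mathbf A\Theta\mathbf A^T\|_F^2+\sum_e g(\Theta_e).\tag{3}$$

Problem (2) is the case $\mathbf A=\mathbf I$, $\mathbf Y=\mathbf S$.

Suppose that $m\le d-2$. Then $\mathbf A$ has a null vector $\mathbf v\ne0$ with at most $m+1$ nonzeros. Place $\mathbf v$ in a row and the matching column outside its support. The resulting matrix $\mathbf D$ has at most $2m+2$ nonzeros, and $\mathbf A\mathbf D\mathbf A^T=0$. Hence restricted strong convexity of order $s$ fails when $s\ge2m+2$.

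Stationarity alone then gives no accuracy. For the $\ell_0$ penalty, every feasible least-squares fit on $\mathcal S\cup\operatorname{supp}\mathbf D$ is a local minimizer, and such a fit can be moved along $\mathbf D$ to the boundary of $\Omega$.

## III. PROPOSED SKETCH AND ALGORITHM

Take $b$ partitions of $\{1,\dots,d\}$, each into $h$ buckets. The *partition sketch* $\mathbf A$ has one row for each bucket, equal to $b^{-1/2}$ times its indicator. Thus $m=bh$ and the columns have unit norm. The identity is the case $b=1$, $h=d$.

In the *random* partition sketch, the partitions are independent of each other and of the data. Each is obtained by permuting the indices uniformly and reducing them modulo $h$.

Define the back-projected residual

$$B(\mathbf X)=\mathbf A^T(\mathbf Y-\mathbf A\mathbf X\mathbf A^T)\mathbf A.\tag{4}$$

Assume $\lambda\le1$, and put

$$\eta=19/20,\qquad t_0=\lceil\log_2(1/\lambda)\rceil,\qquad \tau_t=\lambda\max(2^{t_0-t},1).$$

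Start from $\mathbf X^0=\mathbf I$, keep the diagonal fixed, and iterate

$$X^{t+1}_e=T_t\big(X^t_e+\eta B(\mathbf X^t)_e\big).\tag{5}$$

For $t<t_0$, $T_t$ is hard thresholding at $\tau_t$. For $t\ge t_0$, $T_t=T$, where $T(x)$ is a fixed choice of minimizer of $\frac12(z-x)^2+\eta g(z)$. For a partition sketch, a step costs $O(bd^2)$ operations.

To cover approximately sparse matrices, define

$$w_e=\min\{1,|\Theta^0_e|/\lambda\},\qquad s_\lambda=\sum_ew_e,\qquad k_\lambda=\max\Big\{1,\max_i\sum_{j\ne i}w_{ij}\Big\}.\tag{6}$$

Always $s_\lambda\le s$ and $k_\lambda\le k$. Let

$$\mathbf G=\mathbf A^T\mathbf A,\qquad\mu(e,f)=|G_{iu}G_{jv}|,\qquad \mathbf N=\mathbf Y-\mathbf A\Theta^0\mathbf A^T.$$

The basic condition is

$$\max_e\sum_{f\ne e}\mu(e,f)w_f\le\frac1{40},\qquad \max_e|(\mathbf A^T\mathbf N\mathbf A)_e|\le\frac\lambda8.\tag{7}$$

For a partition sketch, the entry $e$ contributes to $b^2$ positions of $\mathbf A\Theta\mathbf A^T$. We call them its *cells* $\mathcal C(e)$. Then $\mu(e,f)=|\mathcal C(e)\cap\mathcal C(f)|/b^2$. Let $n_c(e)$ count the $f\in\mathcal S\setminus\{e\}$ with $c\in\mathcal C(f)$. The stronger condition is

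$$\max_e\frac1{b^2}\sum_{c\in\mathcal C(e)}n_c(e)^2\le\frac1{320^2},\qquad b\|\mathbf N\|_{\max}\le\frac\lambda8.\tag{8}$$

Since $n_c(e)\le n_c(e)^2$, condition (8) implies (7), even with $w$ replaced by the indicator of $\mathcal S$.

**Theorem 1.** Suppose that $\mathbf A$ has unit-norm columns and that (7) holds.

(i) For every penalty and every $t\ge t_0$, we have $|X^t_e-\Theta^0_e|\le3\lambda w_e$ for all $e$. In particular, $\mathbf X^t$ has no false nonzeros, and

$$\|\mathbf X^t-\Theta^0\|_F\le3\lambda\sqrt{s_\lambda},\qquad\|\mathbf X^t-\Theta^0\|_2\le3\lambda k_\lambda.\tag{9}$$

If $3\lambda k_\lambda\le\xi-\varepsilon$, these iterates lie in $\Omega$.

(ii) If $g$ is regular, $\mathbf X^t$ converges to a matrix $\mathbf X^*$, and

$$\|\mathbf X^{t+1}-\mathbf X^*\|_{\max}\le\tfrac12\|\mathbf X^t-\mathbf X^*\|_{\max}.$$

This holds for all $t\ge t_0$ under (R1), and for all large $t$ under (R2). If $3\lambda k_\lambda\le\xi-\varepsilon$, then $\mathbf X^*$ is a strict local minimizer of (3).

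(iii) Let $\mathbf A$ be a partition sketch satisfying (8), and let $40\lambda k\le\xi-\varepsilon$. For every penalty, every global minimizer $\hat\Theta$ of (3) is supported on $\mathcal S$ and satisfies $\|\hat\Theta-\Theta^0\|_{\max}\le40\lambda$. Under (R1), $\mathbf X^*$ is the unique global minimizer. The same is true under (R2) if $\min_{e\in\mathcal S}|\Theta^0_e|\ge41\lambda$.

*Proof*: See Appendix A.

Conditions (7) and (8) control only the overlap between an arbitrary entry and the true support. They do not restrict overlaps among null entries, and so are compatible with the sparse null directions of Section II.

The eigenvalue margin ensures that the iterates are feasible. Without it, we add a second stage. Fix any $t\ge t_0$, and solve (2) with $\mathbf S$ replaced by

$$\tilde S_e=X^t_e+B(\mathbf X^t)_e,\qquad \tilde S_{ii}=1.\tag{10}$$

Under (R1) this is a strongly convex program. For full samples, $\tilde{\mathbf S}=\mathbf S$, so the second stage is exactly the estimator of [1].

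## IV. STATISTICAL PROPERTIES

We assume that $\mathbf x$ is a sub-Gaussian vector:

$$E\exp\{(\mathbf v^T\mathbf x)^2/\kappa\}\le2\quad\text{for all unit vectors }\mathbf v.\tag{11}$$

Fix $\gamma\in(0,1)$. Constants in this section depend only on $\gamma$ and $\kappa$, and $d$ exceeds such a constant.

**Theorem 2.** There are constants $C_0,\dots,C_3$ with the following property. Let $\mathbf A$ be a random partition sketch with $b=\lceil C_1\sqrt{\log d}\rceil$ and $m\le d$. Let $g$ be any penalty with

$$\lambda=C_0\frac dm\sqrt{\frac{\log d}n}\le1,\tag{12}$$

and suppose that

$$m\ge\max\big\{C_2\sqrt{s_\lambda\log d},\ k_\lambda d^\gamma\big\}.\tag{13}$$

Then (7) holds with probability at least $1-1/d$, with the following consequences.

(i) Parts (i) and (ii) of Theorem 1 apply. After $t_0=O(\log n)$ steps,

$$\|\mathbf X^t-\Theta^0\|_F\le3C_0\frac dm\sqrt{\frac{s_\lambda\log d}n},\qquad\|\mathbf X^t-\Theta^0\|_2\le3C_0k_\lambda\frac dm\sqrt{\frac{\log d}n}.$$

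(ii) With no eigenvalue margin, every global minimizer $\hat\Theta$ of the second stage satisfies

$$\|\hat\Theta-\Theta^0\|_F\le4C_0\frac dm\sqrt{\frac{s\log d}n}.$$

(iii) If $g$ is regular and constant on $[a\lambda,\infty)$, and $\min_{e\in\mathcal S}|\Theta_e^0|>(a+3)\lambda$, then

$$\|\mathbf X^*-\Theta^0\|_F=O_P\Big(\frac dm\sqrt{\frac sn}\Big).$$

If instead $b=C_3$ and $m\ge(\sqrt s+k)d^\gamma$, then (8) holds with probability at least $1-1/d$. In that case (i)–(iii) remain valid. Moreover, if $40\lambda k\le\xi-\varepsilon$, Theorem 1(iii) applies, and every global minimizer of (3) has Frobenius error at most $40\lambda\sqrt s$ and spectral error at most $40\lambda k$.

*Proof*: See Appendix B.

The probability is over the sketch and the sample, for each fixed $\Theta^0$. If $k\le d^{1-2\gamma}$, then $m\ge C\sqrt{kd\log d}$ suffices for (13).

The proof of (ii) uses only (7). For $\mathbf A=\mathbf I$ and $\mathbf Y=\mathbf S$, that condition reads $\|\mathbf S-\Theta^0\|_{\max}\le\lambda/8$, which is the concentration event used in [1]. Thus the Frobenius bound of [1, Theorem 2] is recovered as a special case. It holds for every global minimizer, with $\lambda\asymp\sqrt{\log d/n}$, and without the derivative conditions imposed there.

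On the approximately sparse class of [1], where $\sum_{j\ne i}|\Theta^0_{ij}|^p\le M_d$ with $0\le p<1$, the row sums of $w$ are at most $M_d\lambda^{-p}$. The spectral error is therefore at most $3M_d\lambda^{1-p}$. This is the spectral rate of [1, Theorem 3] with $n$ replaced by $nm^2/d^2$.

We turn to optimality. Let $\mathcal M_k$ be the class of correlation matrices with at most $k$ off-diagonal nonzeros per row and spectrum in $[1/2,3/2]$.

**Theorem 3.** Let $1\le k\le d^{1-\gamma}$, $1\le m\le d$, and $\mathbf x\sim N(0,\Theta^0)$. There is a constant $c_0>0$ such that the following holds for every $m\times d$ matrix $\mathbf A$, deterministic or drawn independently of the data, and every estimator $\hat\Theta$ based on $\mathbf A,\mathbf y_1,\dots,\mathbf y_n$. For some $\Theta^0\in\mathcal M_k$, with probability at least $3/16$,

$$\|\hat\Theta-\Theta^0\|_F^2\ge c_0\min\Big\{d,\ \frac{d^2}n\Big[\exp\Big(\frac{c_0kd\log d}{m^2}\Big)-1\Big]\Big\}.\tag{14}$$

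*Proof*: See Appendix C.

The estimator $\mathbf I$ has squared error at most $d/4$ on $\mathcal M_k$, and $\exp(x)-1\ge x$. Hence, for $k\le d^{1-2\gamma}$ and $C\sqrt{kd\log d}\le m\le d$, Theorems 2 and 3 show that the minimax squared error, in probability, has order

$$\min\Big\{d,\ \frac{d^2}{m^2}\cdot\frac{kd\log d}n\Big\}.$$

Now suppose that the second term is $o(d)$ and that $m^2=o(kd\log d)$. Then (14) exceeds that term by a factor tending to infinity. The order $\sqrt{kd\log d}$ is therefore necessary as well as sufficient for this rate.

## V. EXTENSION TO UNKNOWN VARIANCES

Now let $\mathbf x$ have covariance $\Sigma^0$ with unknown variances in $[\kappa_0,1]$. A diagonal entry of $\mathbf Y$ adds up the variances of a whole bucket, so we discard the within-partition blocks. Let $\mathcal P$ set the $b$ diagonal $h\times h$ blocks of a matrix to zero, and put

$$B'(\mathbf X)=\frac b{b-1}\mathbf A^T\mathcal P(\mathbf Y-\mathbf A\mathbf X\mathbf A^T)\mathbf A.$$

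Run $t_0$ steps of (5) with $B'$, starting from zero and updating the diagonal too. Define

$$\tilde\Sigma=\mathbf X^{t_0}+B'(\mathbf X^{t_0}),\qquad \tilde{\mathbf S}=\operatorname{diag}(\tilde\Sigma)^{-1/2}\,\tilde\Sigma\,\operatorname{diag}(\tilde\Sigma)^{-1/2}.$$

**Theorem 4.** Assume (11) and (12), with $\lambda\le\kappa_0$. For suitable constants, let $\mathbf A$ be a random partition sketch with $b=\lceil C_1\sqrt{\log d}\rceil$ and

$$d\ge m\ge\max\{C_2\sqrt{(s+d)\log d},\ kd^\gamma\}.$$

Solve (2) with $\tilde{\mathbf S}$ and any penalty of threshold $\lambda'=4\lambda/\kappa_0$. With probability at least $1-1/d$, every global minimizer satisfies $\|\hat\Theta-\Theta^0\|_F\le4\lambda'\sqrt s$. If $2k\lambda'\le\xi-\varepsilon$, it also satisfies $\|\hat\Theta-\Theta^0\|_2\le2k\lambda'$.

*Proof*: See Appendix D.

Thus, when $s\ge d$, unknown variances change neither the order of the error nor the order of the sketch size.

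## VI. CONCLUSION

The accuracy guarantee for positive-definite estimation with nonconvex penalties extends to a fixed sketch of size $\sqrt{s\log d}$, at the cost of a factor $d/m$. Over row-sparse classes, both quantities are optimal for the Frobenius loss. Under an eigenvalue margin and with a slightly larger sketch, the nonconvex SCAD problem can be solved globally at a dimension-free linear rate.

Three questions are not settled here: global optimality at the smallest sketch size, the accuracy of the one-stage problem (3) without a margin, and a matching spectral lower bound for $m\ll d$.

## APPENDIX A

We first record the properties of a penalty.

**Lemma 1.** A penalty satisfies $g(y+z)\le g(y)+g(z)$ and

$$\max\Big\{\lambda|z|-\frac{z^2}2,\ \frac\lambda2\min(|z|,\lambda)\Big\}\le g(z)\le\max\Big\{\frac{\lambda^2}2,\ \lambda|z|\Big\}.\tag{15}$$

For any $0<\eta\le1$, we have $T(x)=0$ when $|x|<\eta\lambda$, and $|T(x)-x|\le\lambda$ for all $x$.

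**Proof of Lemma 1:** Subadditivity follows from concavity and monotonicity. The lower bounds follow from (1) and monotonicity.

For the upper bound, take $\bar\lambda>\lambda$ and choose $y>0$ with $g(y)\le\bar\lambda y-y^2/2\le\bar\lambda^2/2$. Then $g(z)\le\bar\lambda^2/2$ for $|z|\le y$. For $|z|\ge y$, concavity gives $g(z)\le\bar\lambda|z|$. Let $\bar\lambda\downarrow\lambda$.

Next, $z^2/2-xz+\eta g(z)\ge(\eta\lambda-|x|)|z|$, so $T(x)=0$ for $|x|<\eta\lambda$. Finally, let $x\ge0$ and $z=T(x)\in[0,x]$. Comparing $z$ with $z+y$ gives $y(x-z)\le y^2/2+\eta g(y)$ for every $y>0$. Hence $x-z\le\lambda$. Negative $x$ is treated in the same way. ∎

**Proof of Theorem 1(i):** For $\mathbf X$ with unit diagonal and $\Delta=\mathbf X-\Theta^0$, we have $B(\mathbf X)=\mathbf A^T\mathbf N\mathbf A-\mathbf G\Delta\mathbf G$. Therefore

$$|B(\mathbf X)_e+\Delta_e|\le\frac\lambda8+\sum_{f\ne e}\mu(e,f)|\Delta_f|.\tag{16}$$

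We show by induction that $|X^t_e-\Theta^0_e|\le3\tau_tw_e$. This holds at $t=0$, since $|\Theta_e^0|\le w_e$ and $\tau_0\ge1$.

If it holds at $t$, then by (7) and (16) the argument of $T_t$ differs from $\Theta^0_e$ by at most

$$\Big(\frac1{20}+\frac1{40}\Big)3\tau_t+\frac\lambda8\le0.35\tau_t.$$

The map $T_t$ vanishes on $|x|<0.95\tau_t$ and moves its argument by at most $\tau_t$. There are two cases.

- If $|\Theta^0_e|<0.6\tau_t$, the output is zero, and the error is at most $\max(\lambda,0.6\tau_t)w_e$.
- Otherwise, the error is at most $1.35\tau_t$, and $w_e\ge\min(1,0.6\tau_t/\lambda)$.

In both cases the error is at most $\max(1.35\tau_t,2.25\lambda)w_e\le3\tau_{t+1}w_e$.

The bounds (9) follow because $w_e^2\le w_e$ and the spectral norm is at most the largest absolute row sum. Weyl's inequality gives feasibility. ∎

**Proof of Theorem 1(ii):** The induction shows that all iterates are supported on $\mathcal S_\lambda=\{e:|\Theta^0_e|\ge\lambda/2\}$. On this set $w_e\ge1/2$, so

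$$\sum_{f\in\mathcal S_\lambda\setminus\{e\}}\mu(e,f)\le1/20.$$

By Gershgorin's theorem, every zero-diagonal $\mathbf D$ supported on $\mathcal S_\lambda$ satisfies

$$0.95\|\mathbf D\|_F^2\le\|\mathbf A\mathbf D\mathbf A^T\|_F^2\le1.05\|\mathbf D\|_F^2.\tag{17}$$

Also, on unit-diagonal matrices with this support, the off-diagonal part of $\mathbf X+\eta B(\mathbf X)$ is Lipschitz in the maximum norm, with constant $1-\eta+\eta/20<0.1$.

Under (R1), $T$ is Lipschitz with constant $1/(1-0.8\eta)=25/6$. Successive differences therefore contract by a factor less than $1/2$ from $t_0$ on. The limit is a fixed point, and the same estimate applies to the distance from it.

Under (R2), a positive output $z=T(x)$ satisfies $x=z+\eta g'(z)$. Comparison with zero gives $\eta(g(z)-zg'(z))\le z^2/2$, that is,

$$z\ge z_0:=[2\eta a_0(1-q)]^{1/(2-q)}.$$

On $[z_0,\infty)$ we have $\eta g''\ge-q/2$. Thus outputs of the same sign satisfy $|T(x)-T(x')|\le2|x-x'|$.

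The definition of $T$ and (17) give, for $t\ge t_0$,

$$F(\mathbf X^{t+1})\le F(\mathbf X^t)-\tfrac12(1/\eta-1.05)\|\mathbf X^{t+1}-\mathbf X^t\|_F^2.$$

Here $1/\eta>1.05$ and $F\ge0$. A change in the sign pattern, including the zeros, moves an entry by at least $z_0$. Hence only finitely many changes occur. Afterwards the iteration contracts by the factor $0.2$. Its limit has the same sign pattern and satisfies $B(\mathbf X^*)_e=g'(X_e^*)$ on its support. The asserted rate follows.

For local minimality, let $\mathcal T=\mathcal S_\lambda$ under (R1), and let $\mathcal T$ be the support of $\mathbf X^*$ under (R2). For all small zero-diagonal $\mathbf D$,

$$g(X_e^*+D_e)-g(X_e^*)-B(\mathbf X^*)_eD_e\ge\begin{cases}-0.4D_e^2,&e\in\mathcal T,\\ 0.2\lambda|D_e|,&e\notin\mathcal T.\end{cases}$$

The first line follows from stationarity and the curvature bounds above. Under (R1), the second follows from (15), because (16) gives $|B(\mathbf X^*)_e|\le0.7\lambda$ outside $\mathcal T$. Under (R2), it follows from $g(z)/|z|\to\infty$ as $z\to0$.

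By (17), with a constant $C_{\mathbf A}$ depending on $\mathbf A$,

$$F(\mathbf X^*+\mathbf D)-F(\mathbf X^*)\ge0.075\|\mathbf D_{\mathcal T}\|_F^2+\big(0.2\lambda-C_{\mathbf A}\|\mathbf D_{\mathcal T}\|_F\big)\sum_{e\notin\mathcal T}|D_e|.$$

This is positive for small $\mathbf D\ne0$. Under the margin condition, $\mathbf X^*\in\Omega$ by (i). ∎

**Proof of Theorem 1(iii):** Let $\mathcal K$ be the set of unit-diagonal matrices supported on $\mathcal S$ and within $40\lambda$ of $\Theta^0$ in the maximum norm. The margin gives $\mathcal K\subset\Omega$. We show that every unit-diagonal $\Theta\notin\mathcal K$ has a larger objective than some point of $\mathcal K$.

Write $\Theta-\Theta^0=\Delta+\mathbf D$. Here $\Delta$ keeps the entries in $\mathcal S$ of modulus at most $40\lambda$, and $\mathbf D\ne0$ keeps the rest. Then $\Theta^0+\Delta\in\mathcal K$. Put

$$z_c=b(\mathbf N-\mathbf A\Delta\mathbf A^T)_c,\qquad u_c=\sum_{e:\,c\in\mathcal C(e)}D_e,$$

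$$U=b^{-2}\sum_cu_c^2,\qquad\Gamma=\sum_eg(D_e),\qquad\Gamma_1=\sum_{e\in\mathcal S}g(D_e).$$

Expanding the loss and using subadditivity gives

$$F(\Theta)-F(\Theta^0+\Delta)\ge\frac U2-b^{-2}\sum_cz_cu_c+\Gamma-2\Gamma_1.\tag{18}$$

We first bound the cross term. If $D_e\ne0$, then $\Delta_e=0$, so $|z_c|\le\lambda/8+40\lambda n_c(e)$ for $c\in\mathcal C(e)$. By (8), the root mean square of $z_c$ over $\mathcal C(e)$ is at most $\lambda/4$.

In a cell belonging to some $e$ with $|D_e|>\lambda$, use $z_cu_c\le u_c^2/4+z_c^2$. In every other cell, use $z_cu_c\le|z_c|\sum_{e:c\in\mathcal C(e)}|D_e|$. Summing and applying (15),

$$b^{-2}\sum_cz_cu_c\le\frac U4+\sum_{|D_e|>\lambda}\frac{\lambda^2}{16}+\sum_{|D_e|\le\lambda}\frac\lambda4|D_e|\le\frac U4+\frac\Gamma2.\tag{19}$$

We next bound $\Gamma_1$. Let $e\in\mathcal S$ have $D_e\ne0$, so that $|D_e|>40\lambda$. At least $39b^2/40$ of its cells have $n_c(e)=0$, and these cells are disjoint for different $e\in\mathcal S$. Consider one of them.

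If $|u_c|\ge|D_e|/2$, then $g(D_e)\le\lambda|D_e|\le u_c^2/10$. Otherwise the other entries of $\mathbf D$ in the cell have total modulus at least $|D_e|/2$, and subadditivity applies. In either case,

$$g(D_e)\le\frac{u_c^2}{10}+2\sum_{f\ne e:\,c\in\mathcal C(f)}g(D_f).$$

Sum over these cells and over $e$, and divide by $b^2$. Since $\sum_{e\in\mathcal S\setminus\{f\}}\mu(e,f)\le1/40$ for every $f$, we get

$$\frac{39}{40}\Gamma_1\le\frac U{10}+\frac\Gamma{20}.\tag{20}$$

By (18)–(20),

$$F(\Theta)-F(\Theta^0+\Delta)\ge\Big(\frac14-\frac8{39}\Big)U+\Big(\frac12-\frac4{39}\Big)\Gamma>0.$$

Global minimizers exist by compactness and lower semicontinuity, and they all lie in $\mathcal K$.

Under (8), inequality (17) holds on all of $\mathcal S$. Under (R1), $F$ is therefore strictly convex on $\mathcal K$. Under (R2) with the signal condition, every entry in $\mathcal S$ of a point of $\mathcal K$ has fixed sign and modulus at least $\lambda$. There, (15) gives $|g''(z)|=q(1-q)g(z)/z^2\le1/4$, so $F$ is again strictly convex on $\mathcal K$. Since $\mathbf X^*\in\mathcal K$ is a local minimizer, it is the unique global one. ∎

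## APPENDIX B

For any $i,j$, possibly equal, let $V_{ij}$ be the set of coordinates sharing a bucket with $i$ or $j$. For a matrix $w$, write $w(U,V)=\sum_{u\in U,v\in V}w_{uv}$.

**Lemma 2.** Let $w$ be a fixed symmetric matrix with zero diagonal and entries in $[0,1]$. Suppose that its row sums are at most $\bar k$, where $\bar k\ge1$, and that its total sum is at most $\bar s$. Put $\alpha=6b/h$, and assume $\alpha\bar k\le d^{-\gamma/2}$ and $d\ge6$. There is $K=K(\gamma)$ such that, with probability $1-O(d^{-2})$, for all $i,j,u$,

$$G_{ij}\le K/b\ \ (i\ne j),\qquad w(\{u\},V_{ij})\le K,\qquad w(V_{ij},V_{ij})\le K(\alpha^2\bar s+\log d).$$

If $\alpha^2\bar s\le d^{-\gamma}$, the last bound can be replaced by $K$.

**Proof of Lemma 2:** Two distinct coordinates share a bucket in at least $r$ partitions with probability at most $\alpha^r$. Taking $r=\lceil10/\gamma\rceil$ and a union bound proves the first assertion.

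Fix $i,j$, condition on their positions in all the permutations, and put $V=V_{ij}\setminus\{i,j\}$. In one partition, their buckets occupy a fraction at most $2\lceil d/h\rceil/(d-2)\le6/h$ of the remaining positions. Any $r$ other coordinates all land there with probability at most $(6/h)^r$. Summing over the assignments of elements of a set $U$ to partitions gives

$$P(U\subset V)\le\alpha^{|U|}.\tag{21}$$

Let $\theta=(\gamma/2)\log d$. Expanding the product and using (21),

$$E\exp\{\theta w(\{u\},V)\}\le\prod_v\big[1+\alpha(\exp(\theta w_{uv})-1)\big]\le\exp(\alpha\bar kd^{\gamma/2})\le3.$$

Hence $w(\{u\},V)\le10/\gamma$ except with probability $3d^{-5}$. A union bound over $i,j,u$ proves the second assertion.

Let $Z=w(V,V)$. Let $Z_r$ be the sum of $w_{f_1}\cdots w_{f_r}$ over sequences of $r$ vertex-disjoint ordered pairs in $V$. By (21), $EZ_r\le(\alpha^2\bar s)^r$.

On the event just obtained, the ordered pairs in $V$ that meet $2r$ given vertices have total weight at most $40r/\gamma$. Choosing the pairs successively gives $Z_r\ge(Z-40r/\gamma)_+^r$. By Markov's inequality, the probability that this event holds and $Z>40r/\gamma+y$ is at most $(\alpha^2\bar s/y)^r$.

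In general, take $r=\lceil5\log d\rceil$ and $y=3\alpha^2\bar s+1$. When $\alpha^2\bar s\le d^{-\gamma}$, take $r=\lceil5/\gamma\rceil$ and $y=1$. A union bound over $i,j$ applies in both cases. Restoring $i$ and $j$ adds only a constant. ∎

**Proof of Theorem 2:** Separate the terms with $u=i$, those with $v=j$, and the rest. On the event of Lemma 2,

$$\sum_{f\ne e}\mu(e,f)w_f\le\frac{2K^2}b+\frac{K^2}{b^2}w(V_{ij},V_{ij}).\tag{22}$$

Under (13), $\alpha k_\lambda\le6b^2d^{-\gamma}\le d^{-\gamma/2}$ for large $d$. The lemma therefore applies to the weights (6), and (22) is at most

$$\frac{2K^2}b+K^3\Big(\frac{36b^2s_\lambda}{m^2}+\frac{\log d}{b^2}\Big).$$

Choosing first $C_1$ and then $C_2$ makes this smaller than any prescribed constant, in particular $1/40$.

If $b=C_3$ and $m\ge(\sqrt s+k)d^\gamma$, apply the lemma to the indicator of $\mathcal S$. For large $d$ we have $\alpha^2s\le d^{-\gamma}$. Thus $n_c(e)\le K$ for $c\in\mathcal C(e)$, and (22) gives

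$$b^{-2}\sum_{c\in\mathcal C(e)}n_c(e)^2\le K\big(2K^2/b+K^3/b^2\big).$$

This is at most $320^{-2}$ for a large integer $C_3$.

Now condition on such a sketch, in either case. Each row of $\mathbf A$ has squared norm at most $2d/m$. Since $\sum_{u\ne i}G_{iu}\le d/h$, each column $\mathbf G_i$ has squared norm at most $1+Kd/m$.

The entry $(\mathbf A^T\mathbf N\mathbf A)_{ij}$ is the centered sample mean of $(\mathbf G_i^T\mathbf x)(\mathbf G_j^T\mathbf x)$. The entries of $\mathbf N$ have the same form with rows of $\mathbf A$. By (11), all these products have sub-exponential norm at most $Cd/m$. Condition (12) gives $n\ge\log d$, so Bernstein's inequality yields

$$\|\mathbf A^T\mathbf N\mathbf A\|_{\max}+\|\mathbf N\|_{\max}\le C\frac dm\sqrt{\frac{\log d}n}\tag{23}$$

with probability $1-O(d^{-2})$. A large $C_0$ gives (7) in the first case and (8) in the second. Part (i) and the final assertion now follow from Theorem 1.

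For (ii), Theorem 1(i) and (16) give

$$\|\tilde{\mathbf S}-\Theta^0\|_{\max}\le\lambda/8+3\lambda/40=\lambda/5.\tag{24}$$

Let $\Delta=\hat\Theta-\Theta^0$. Comparison with the feasible point $\Theta^0$ gives

$$\tfrac12\|\Delta\|_F^2\le\sum_e\Big[\frac\lambda5|\Delta_e|+g(\Theta^0_e)-g(\hat\Theta_e)\Big].$$

By Lemma 1, a summand is at most $\Delta_e^2/10$ outside $\mathcal S$, and at most $1.2\lambda|\Delta_e|+\lambda^2/2$ on $\mathcal S$. Therefore

$$0.4\|\Delta\|_F^2\le1.2\lambda\sqrt s\,\|\Delta\|_F+s\lambda^2/2,$$

which implies $\|\Delta\|_F\le4\lambda\sqrt s$.

For (iii), $\mathcal S_\lambda=\mathcal S$ and $|X^*_e|>a\lambda$ on $\mathcal S$. Hence $B(\mathbf X^*)$ vanishes there, and (17) gives

$$0.95\|\mathbf X^*-\Theta^0\|_F\le\|(\mathbf A^T\mathbf N\mathbf A)_{\mathcal S}\|_F.$$

Given the sketch, the square of the right side has expectation at most $Cs(d/m)^2/n$. Markov's inequality completes the proof. ∎

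## APPENDIX C

We use the following theorem of Marcus, Spielman and Srivastava [24]. For $k\ge2$, the edges of any $k$-regular bipartite graph can be signed so that the signed adjacency matrix has spectral norm at most $2\sqrt{k-1}$. The weaker bound $2\sqrt k$ thus holds for every $k\ge1$.

**Proof of Theorem 3:** We first construct a packing. Put $L=\lfloor d/(2k)\rfloor$ and $J=k^2L\ge kd/4$. Take two disjoint sets of coordinates, each divided into $k$ groups of size $L$. Choose a perfect matching between each left group and each right group.

This gives $(L!)^{k^2}\ge(L/3)^J$ bipartite $k$-regular graphs with $J$ edges. At most $2^JL^{J/2}$ of them share at least half their edges with a given one. Greedy selection yields $M\ge(\sqrt L/6)^J$ graphs, any two of which share fewer than half their edges. Since $L\ge d^\gamma/4$,

$$\log M\ge c_1kd\log d$$

for a constant $c_1>0$. Signing the graphs and padding with zeros gives matrices $\mathbf W_1,\dots,\mathbf W_M$ with

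$$\|\mathbf W_\omega\|_2\le2\sqrt k,\qquad\|\mathbf W_\omega\|_F^2=2J,\qquad\|\mathbf W_\omega-\mathbf W_{\omega'}\|_F^2\ge2J\quad(\omega\ne\omega').$$

Let $\omega$ be uniform, and let $\Pi$ be a uniform signed permutation matrix, independent of each other and of $\mathbf A$. For $0<\theta\le1/(4\sqrt k)$, set

$$\Theta^0=\mathbf I+\theta\,\Pi\mathbf W_\omega\Pi^T\in\mathcal M_k.$$

This prior does not depend on $\mathbf A$.

Condition on $\mathbf A$. Choose $\mathbf Q\in\mathbb R^{m\times d}$ with orthonormal rows whose span contains the rows of $\mathbf A$. We may reveal $\Pi$ and all $\mathbf Q\mathbf x_l$ to the estimator. These vectors have law $N(0,\mathbf I+\mathbf H_\omega)$, where

$$\mathbf H_\omega=\theta\,\mathbf Q\Pi\mathbf W_\omega\Pi^T\mathbf Q^T.$$

The entries of $\Pi\mathbf W_\omega\Pi^T$ above the diagonal are centered and uncorrelated, with variance $2J/(d(d-1))$. With $\mathbf P=\mathbf Q^T\mathbf Q$,

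$$E_\Pi\|\mathbf H_\omega\|_F^2=\frac{2\theta^2J}{d(d-1)}\sum_{i\ne j}(P_{ii}P_{jj}+P_{ij}^2)\le\frac{8\theta^2Jm^2}{d^2}.$$

Put $R^2=64\theta^2Jm^2/d^2$, and call $\omega$ good if $\|\mathbf H_\omega\|_F\le R$. Two applications of Markov's inequality show that, with probability at least $3/4$ over $\Pi$, at least half the indices are good. Condition on such a $\Pi$ and on $\omega$ being good.

For centered Gaussians with covariance spectra in $[1/2,3/2]$, the Kullback–Leibler divergence is at most twice the squared Frobenius distance between the covariances. This follows from $z-\log(1+z)\le z^2$ for $z\ge-2/3$. The mutual information $\mathcal I$ between $\omega$ and the sample therefore satisfies $\mathcal I\le8nR^2$.

A maximal $r$-separated subset of the good $\mathbf H_\omega$ is an $r$-net with at most $(1+2R/r)^{m^2}$ points. Comparing each sample law with the uniform mixture over this net, as in [22], gives

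$$\mathcal I\le m^2\log(1+2R/r)+2nr^2.$$

Take $r=m/\sqrt n$, and write $x=nR^2/m^2=64\theta^2Jn/d^2$. The two bounds give

$$\mathcal I\le m^2\min\{8x,\ 2+\log(1+2\sqrt x)\}\le12m^2\log(1+x).$$

Choose

$$\theta^2=\min\Big\{\frac1{16k},\ \frac{d^2}{64Jn}\Big[\exp\Big(\frac{\log M}{96m^2}\Big)-1\Big]\Big\}.$$

Then $\mathcal I\le(\log M)/8$. By Fano's inequality, every decoder of $\omega$ errs with conditional probability at least $1/2$. An error of the nearest-hypothesis decoder implies $\|\hat\Theta-\Theta^0\|_F^2\ge\theta^2J/2$.

Under the prior, this event has probability at least $\frac34\cdot\frac12\cdot\frac12=\frac3{16}$. Some $\Theta^0$ in the support of the prior attains that probability. Substituting the bounds on $J$ and $\log M$ gives (14). ∎

## APPENDIX D

**Proof of Theorem 4:** In this appendix, $e$ and $f$ may be diagonal. Let $w$ be the indicator of $\mathcal S$ together with the diagonal. With $\Delta=\mathbf X-\Sigma^0$,

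$$B'(\mathbf X)_e=B'(\Sigma^0)_e-\sum_f\mu'(e,f)\Delta_f.$$

Here $\mu'(e,f)$ is the number of shared cells outside the diagonal blocks, divided by $b(b-1)$. Thus $\mu'(e,e)=1$ and $\mu'\le2\mu$.

With $\mathbf N=\mathbf Y-\mathbf A\Sigma^0\mathbf A^T$, we have

$$\|B'(\Sigma^0)\|_{\max}\le2\|\mathbf A^T\mathbf N\mathbf A\|_{\max}+2\|\mathbf N\|_{\max}.$$

The proof of (23) does not use unit variances, so this is at most $\lambda/8$ for large $C_0$.

Fix $e=(i,j)$, and consider $\sum_{f\ne e}\mu'(e,f)w_f$. The off-diagonal $f$ contribute at most twice the right side of (22), formed with the indicator of $\mathcal S$. That bound also holds for $i=j$. The diagonal $f=(u,u)\ne e$ with $u\in\{i,j\}$ contribute at most $4K/b$.

Every other diagonal $f=(u,u)$ contributes at most $2K^2/b^2$. It contributes only if $u$ shares a bucket with $i$ or $j$ in two different partitions. As in (21), any $r$ specified coordinates all do so with probability at most $\alpha^{2r}$. The probability that there are at least $r$ such coordinates is thus at most

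$$\binom dr\alpha^{2r}\le(3d\alpha^2/r)^r.$$

Take $r=\lceil9d\alpha^2+5\log d\rceil$ and a union bound over $i,j$. Altogether,

$$\sum_{f\ne e}\mu'(e,f)w_f\le C\Big(\frac1b+\frac{b^2(s+d)}{m^2}+\frac{\log d}{b^2}\Big)\le\frac1{40}$$

for suitable $C_1,C_2$.

The weights $\min(1,|\Sigma_e^0|/\lambda)$ are at most $w_e$, and $|\Sigma^0_e|\le1$. The induction in Theorem 1(i) therefore applies with $\mu'$ and $\Sigma^0$. As in (24), it gives $\|\tilde\Sigma-\Sigma^0\|_{\max}\le\lambda/5$.

Put $\delta=\lambda/(5\kappa_0)\le1/5$. After division by the true standard deviations, the numerator of $\tilde S_{ij}$ is within $\delta$ of $\Theta^0_{ij}$, and its denominator lies in $[1-\delta,1+\delta]$. Hence

$$\|\tilde{\mathbf S}-\Theta^0\|_{\max}\le\frac{2\delta}{1-\delta}\le\frac{\lambda'}5.$$

The proof of Theorem 2(ii) now gives the Frobenius bound.

Finally, apply Lemma 1 with $\eta=1$. Every minimizer of (2) without the eigenvalue constraint is supported on $\mathcal S$ and is within $1.2\lambda'$ of $\Theta^0$ entrywise. If $2k\lambda'\le\xi-\varepsilon$, these minimizers are feasible, so they are exactly the constrained minimizers. The spectral bound follows. ∎
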